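# Extra Colors and Maximum *k*-Colorable Subgraphs of Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a maximum weight induced $k$-colorable subgraph ($k$-MCS) is NP-hard in chordal graphs. We ask how many colors an efficient algorithm needs in order to collect the full weight of that subgraph. For chordal graphs, we give a polynomial time algorithm that uses $2k$ colors, and more generally one that uses $2k-c$ colors in time $n^{O(c+1)}$. Under the Satisfiability Hypothesis (3SAT needs time $2^{N^{1-o(1)}}$), this is nearly exact: for no $\delta>0$ do $2k-k^{\delta}$ colors suffice in polynomial time, even with unit weights. The threshold disappears in quasi-polynomial time. For fixed $\epsilon>0$, we can use $(1+\epsilon)k$ colors in time $n^{O(\log n)}$, while under the hypothesis every constant factor below 2 requires time $n^{(\log n)^{1-o(1)}}$. Under the same hypothesis, we determine all constant bicriteria guarantees, in the sense of Fukunaga, Halldórsson and Nagamochi, that chordal graphs admit in polynomial time.

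## 1 Introduction

Suppose you are compiling a program for a machine with $k$ registers. Variables that are live at the same time cannot share a register, and a variable that gets no register is kept in memory at a known cost. Choosing the cheapest set of variables to send to memory is intractable, but you may be able to buy a larger machine. How many registers do you need before a fast allocator does as well as a perfect allocator does with $k$?

For programs in static single assignment form, the conflicts between variables form a chordal graph [12]. The variables held in registers induce a $k$-colorable subgraph, or *$k$-subgraph*, and finding the heaviest one is the $k$-MCS problem. Our question is then the following.

**Dual approximation of $k$-MCS:**
**Given:** A chordal graph $G=(V,E)$, vertex weights $w_v>0$, and an integer $k\ge1$.
**Find:** A set $S\subseteq V$ with $w(S)\ge W$, where $W$ is the maximum weight of a $k$-subgraph.
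**Minimize:** The number of colors needed for $G[S]$, measured against $k$.

This measure comes from the work of Fukunaga, Halldórsson and Nagamochi [9] on Rent-or-Buy coloring. They distinguish *primal* approximation, which loses weight, *dual* approximation, which spends extra colors, and *complementary* approximation, which bounds the weight left uncolored. Their applications call for the dual kind, for which they obtain a logarithmic factor on perfect graphs. They get constant factors by relaxing it. A set $S$ is a *$(t,s)$-approximation* if it is a $tk$-subgraph and $w(V\setminus S)\le s\,(w(V)-W)$, and they find a $(t,\frac{t}{t-1})$-approximation in perfect graphs. Dual approximation is the case $s=1$.

Two subclasses of chordal graphs appear in [9], and the question is easy in both. In interval graphs $k$ colors suffice, since $k$-MCS is solvable exactly [19]. In split graphs $k+1$ colors suffice: take the independent side together with the $k$ heaviest vertices of the clique. Moreover, all chordal graphs have a primal approximation scheme [6]. One might therefore expect $(1+\epsilon)k$ colors to be enough for them. We show that, under a standard complexity hypothesis, the right factor is 2.

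**Our Results and Techniques** In Section 2 we give a deterministic polynomial time algorithm that reaches weight $W$ with $2k$ colors in any chordal graph. It can save $c$ of these colors in time $n^{O(c+1)}$. For $k=O(\log n)$ the algorithm is an exchange procedure. It keeps a $k$-subgraph and adds greedy color classes to it. If the union is too light, then dynamic programming around the union finds a substantially better $k$-subgraph. For larger $k$ we round a linear program. The rounding also gives $(1+\epsilon)k$ colors in time $n^{O(\epsilon^{-2}\log n)}$.

In Section 3 we show that these bounds are essentially optimal, even with unit weights, under the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [18]. In an equivalent form [16, Theorem 2.4], SH says that for no $\gamma>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\gamma}})$. It is unaffected by the recent refutation of the Exponential Time Hypothesis; see [16]. Under SH, no polynomial time algorithm saves $k^\delta$ of the $2k$ colors, for any $\delta>0$. Furthermore, neither the exponent $c$ nor the exponent $\log n$ above can be replaced by a smaller power. Because of the quasi-polynomial algorithm, factors strictly between 1 and 2 cannot be NP-hard unless all of NP has quasi-polynomial time algorithms.

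The reductions write an assignment as a matrix, encode its rows with an error-correcting code, and use the possible columns as vertices. The main lemma says that, for an unsatisfiable formula, *any* $k$ columns are exposed as far from an encoded solution by a *constant* number of rows.

In Section 4 we complete the picture for chordal graphs. Under SH, a polynomial time $(t,s)$-approximation exists if and only if $t\ge2$ or $\min(t,s)>1$.

**Related work** Yannakakis and Gavril [19] showed that $k$-MCS in chordal graphs is NP-hard, and solvable in time $n^{O(k)}$. Chakaravarthy and Roy [4] gave a primal factor of $1/2$. The closest work is the primal approximation scheme of DeHaan and Friggstad [6], which also combines dynamic programming for small $k$ with LP rounding for large $k$. They remark that their result on sum coloring would follow easily from an algorithm reaching weight $W$ with $(1+\epsilon)k$ colors. Our Theorem 4 shows that, under SH, no such algorithm runs in polynomial time when $\epsilon<1$.

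Dual approximation is a partial covering problem whose sets are the independent sets. If full covering has an LP-based ratio $\beta$, then partial covering has ratio $2\beta+2$ by Inamdar and Varadarajan [13], and ratio $\frac{e}{e-1}(\beta+1)$ by Chekuri et al. [5]. At $\beta=1$, the value for perfect graphs, these expressions are 4 and about 3.16.

Our reductions borrow several ideas. Cutting a formula into pieces of size $\sqrt N$ to obtain quasi-polynomial lower bounds follows Aaronson, Impagliazzo and Moshkovitz [1]. Codes are used to create gaps in covering problems in [14, 15]. Encoding rows and reading columns is familiar from proof systems such as [3]. The row-by-row shrinking in Lemma 5 is in the spirit of the list decoding of interleaved codes by Gopalan, Guruswami and Raghavendra [11].

**Notation** Let $n=|V|\ge2$, $[k]=\{1,\dots,k\}$ and $w(S)=\sum_{v\in S}w_v$. We write $S^*$ for a $k$-subgraph of weight $W$. We assume that $k\le n$ and, by scaling, that the weights are positive integers. All algorithms are deterministic, and running times omit a factor polynomial in the bit length of the weights.

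We use standard facts on chordal graphs [10]. There are at most $n$ maximal cliques. They can be arranged in polynomial time into a *clique tree*, in which the cliques containing any one vertex form a subtree. A set is a $k$-subgraph if and only if it meets every maximal clique in at most $k$ vertices.

## 2 Dual Approximation Algorithms

We need the dynamic program of [19] in the following form.

**Lemma 1.** *Suppose each maximal clique $C$ of a chordal graph comes with a list $\mathcal F_C$ of at most $M$ subsets of $C$, including the empty set. Then a maximum weight set $S$ with $S\cap C\in\mathcal F_C$ for all $C$ can be found in time $(nM)^{O(1)}$.*

*Proof.* Root the clique tree. For $X\in\mathcal F_C$, let $f(C,X)$ be the maximum weight of a set that lies in the cliques of the subtree rooted at $C$, respects their lists, and meets $C$ in $X$. The subtree of a child $D$ shares only the vertices of $C\cap D$ with the rest of the tree. Hence
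$$f(C,X)=w(X)+\sum_{D\text{ child of }C}\max\{f(D,Y)-w(Y\cap C): Y\in\mathcal F_D,\ Y\cap C=X\cap D\},$$
where an empty maximum is $-\infty$. We evaluate this from the leaves up. ∎

Listing all subsets of size at most $k$ solves $k$-MCS in time $n^{O(k)}$. The case $k=1$ gives a maximum weight independent set.

### 2.1 An Exchange Algorithm for Small $k$

Greedy color classes are heavy as long as much of $S^*$ remains uncolored. Once little of $S^*$ remains, most of it lies inside a graph of small clique number, where we can search for it.

**Theorem 1.** *Given a chordal graph and integers $0\le c<k$, a $(2k-c)$-subgraph of weight at least $W$ can be found in time $2^{O(k)}n^{O(c+1)}$.*

*Proof.* Let $p=k-c$, and run the following procedure.

```
S ← ∅
loop
   T ← ∅
   repeat p times:
      add to T a maximum weight independent set of G − (S ∪ T)
   Let S' be a maximum weight k-subgraph
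      such that S' \ (S ∪ T) is a (c+1)-subgraph.
   if w(S') ≤ w(S) + w(T)/p then output S ∪ T and stop
   S ← S'
end loop
```

The set $S$ is always a $k$-subgraph, and $T$ is a $p$-subgraph disjoint from it. Thus $S\cup T$ is a $(2k-c)$-subgraph, and it meets every clique in at most $2k$ vertices. A candidate for $S'$ meets a clique in some of these vertices and at most $c+1$ others. So $S'$ can be computed by Lemma 1 with $M\le4^k(n+1)^{c+1}$.

Fix a round of the loop, with $T$ at its final value in that round. Let $R=w(S^*\setminus(S\cup T))$, and partition $S^*\setminus(S\cup T)$ into $k$ independent sets. The heaviest of them was available at each of the $p$ greedy steps, so
$$w(T)\ge pR/k.$$
The $c+1$ heaviest of them, together with $S^*\cap(S\cup T)$, form a candidate for $S'$. Therefore
$$w(S')\ \ge\ W-R+\frac{c+1}{k}R\ =\ W-\frac{p-1}{k}R\ \ge\ W-\frac{p-1}{p}\,w(T).\tag{1}$$

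If the procedure stops in this round, then (1) and the stopping rule give $W\le w(S)+w(T)$, as required.

Otherwise, the gain $g=w(S')-w(S)$ exceeds $w(T)/p$, and (1) gives
$$W-w(S)\le g+(p-1)g=pg.$$
The deficit $W-w(S)$ thus shrinks to at most $1-1/p$ times its value. The deficit is a nonnegative integer, initially $W$, and the procedure stops in any round that begins with deficit zero. Hence there are at most $k\ln W+2$ rounds. ∎

### 2.2 Rounding for Large $k$

When $k$ is well above $\log n$, independent rounding of the clique LP nearly respects all cliques. Since we may lose no weight at all, we use pipage rounding [2] with a pessimistic estimator [17].

**Lemma 2.** *Given a chordal graph and a rational $\alpha\in(0,1]$, we can find in polynomial time a set of weight at least $W$ that needs at most $1+(1+\alpha)(k+\alpha^{-1}\ln n)$ colors.*

*Proof.* Maximize $\sum_v w_vx_v$ over $x\in[0,1]^V$, subject to $\sum_{v\in C}x_v\le k$ for each maximal clique $C$. An optimal solution has value at least $W$ and satisfies
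$$\Phi(x):=\sum_C\prod_{v\in C}(1+\alpha x_v)\le ne^{\alpha k}.$$
While two coordinates $x_u,x_v$ are fractional, replace them by $x_u+z/w_u$ and $x_v-z/w_v$. This preserves the weight. As a function of $z$, $\Phi$ is a polynomial of degree at most two whose $z^2$ coefficient is nonpositive, so it is concave. We can therefore take $z$ at one end of the interval that keeps $x$ in $[0,1]^V$ without increasing $\Phi$. This makes another coordinate integral. The numbers stay short, since every $w_vx_v$ remains a multiple of $1/Q$, where $Q$ is a common denominator of the initial solution.

At the end, at most one coordinate is fractional. The support $S$ of $x$ has weight at least $W$, and every maximal clique satisfies $(1+\alpha)^{|S\cap C|-1}\le\Phi(x)\le ne^{\alpha k}$. The claim follows from $\ln(1+\alpha)\ge\alpha/(1+\alpha)$. ∎

**Theorem 2.** *Given a chordal graph and integers $0\le c\le k$, a $(2k-c)$-subgraph of weight at least $W$ can be found in time $n^{O(c+1)}$. In particular, chordal graphs have a polynomial time $(2,1)$-approximation.*

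*Proof.* If $c\ge k/2$, solve $k$-MCS exactly in time $n^{O(k)}=n^{O(c)}$. Suppose $c<k/2$. If $k\ge20\ln n+4$, then Lemma 2 with $\alpha=1/4$ uses at most $1+5k/4+5\ln n\le3k/2$ colors. Otherwise $2^{O(k)}=n^{O(1)}$, and we apply Theorem 1. ∎

**Theorem 3.** *For every rational $\epsilon\in(0,1]$, chordal graphs have a $(1+\epsilon,1)$-approximation running in time $n^{O(\epsilon^{-2}\log n)}$.*

*Proof.* Lemma 2 with $\alpha=\epsilon/2$ uses at most $(1+\epsilon/2)k+1+3\epsilon^{-1}\ln n$ colors. This is at most $(1+\epsilon)k$ when
$$k\ge 2\epsilon^{-1}(1+3\epsilon^{-1}\ln n).\tag{2}$$
For smaller $k$, solve the problem exactly. ∎

## 3 Hardness of Dual Approximation

All weights in this section equal 1. The hard graphs are split graphs in which each vertex of the independent side has been expanded into a clique.

### 3.1 From Formulas to Chordal Graphs

Let $\mathcal A$ be a family of subsets of a set $U$, and let $0\le b<k\le|U|$ be integers. Make $U$ a clique. For each $A\in\mathcal A$, add $|U|$ new disjoint cliques of size $k-b$, called *petals*, and join each of them completely to $A$. Let $P$ be the set of petal vertices. Every petal vertex has a clique as its neighborhood, and deleting $P$ leaves a clique, so the graph is chordal.

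**Lemma 3.** *(i) If some $k$-element set $X\subseteq U$ satisfies $|X\cap A|\le b$ for all $A\in\mathcal A$, then $W\ge|P|+k$.*

*(ii) If every $k$-element subset of $U$ is contained in a member of $\mathcal A$, then every set of at least $|P|+k$ vertices needs at least $2k-b$ colors.*

*Proof.* Every clique lies in $U$, or in the union of some $A$ and one of its petals. So in case (i), $P\cup X$ is a $k$-subgraph.

In case (ii), let $|S|\ge|P|+k$. Then $S$ contains a $k$-element set $X\subseteq U$, which lies in some $A\in\mathcal A$. Since $S$ misses at most $|U|-k$ vertices of the graph, it contains a whole petal of $A$. This petal and $X$ form a clique of size $2k-b$. ∎

We now build the set system from a 3-CNF formula $\varphi$. Its variables, padded with unused ones if necessary, are arranged in $d$ *rows* of $h$ variables each, and its length is polynomial in $dh$. We use a code $\Gamma:\{0,1\}^h\to\Sigma^k$, with $|\Sigma|\ge2$, such that
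$$\text{the encodings of two distinct strings agree in fewer than } h \text{ positions.}\tag{3}$$
Let $U=[k]\times\Sigma^d$. We call $(i,y)\in U$ a *column* at *position* $i$. For a set of rows $J\subseteq[d]$ and a set of columns $X\subseteq U$, we use the following terms.

- An assignment $\sigma=(\sigma_j)_{j\in J}$ to the rows in $J$ *matches* the column $(i,y)$ if $\Gamma(\sigma_j)_i=y_j$ for all $j\in J$.
- Such an assignment is a *$J$-solution* if it satisfies every clause whose variables all lie in the rows of $J$.
- The set $J$ *refutes* $X$ if every $J$-solution matches columns of $X$ at no more than $b$ distinct positions.

Let $X^J$ be the set of all columns that agree with some column of $X$ in their position and in all rows of $J$. Thus $X\subseteq X^J$. For a parameter $\tau\ge1$, define
$$\mathcal A=\{X^J:\ |X|\le k,\ |J|\le\tau,\ J\text{ refutes }X\}.$$

**Lemma 4.** *Given $\varphi$ and $\Gamma$, the graph of $(U,\mathcal A)$ can be built in time $2^{O(\lambda)}$, where*
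$$\lambda=(d+k\tau)\log|\Sigma|+\tau(h+\log d).$$
*Let $S$ be a set of at least $W$ vertices of this graph that needs fewer than $2k-b$ colors. If $\varphi$ is satisfiable, then $|S|\ge|P|+k$. If every set of $k$ columns is refuted by some set of at most $\tau$ rows, then $|S|<|P|+k$.*

*Proof.* Both $X^J$ and whether $J$ refutes $X$ depend only on the projection of $X$ to $[k]\times\Sigma^J$. There are at most $(d+1)^\tau$ choices of $J$. A projection has at most $k$ elements out of at most $k|\Sigma|^\tau$, so there are at most $(e|\Sigma|^\tau)^k$ projections for each $J$. Each is tested against at most $2^{h\tau}$ assignments. Together with $|U|=k|\Sigma|^d$, this gives the time bound.

Suppose $\sigma$ satisfies $\varphi$. It matches exactly one column at each position; let $X_\sigma$ be the set of these $k$ columns. Take any $X^J\in\mathcal A$, where $J$ refutes $X$. The restriction of $\sigma$ to $J$ is a $J$-solution. Whenever the column of $X_\sigma$ at position $i$ lies in $X^J$, this restriction matches a column of $X$ at position $i$. Hence $|X_\sigma\cap X^J|\le b$, and Lemma 3(i) applies.

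In the second case, every set $X$ of $k$ columns lies in some $X^J\in\mathcal A$, and Lemma 3(ii) applies. ∎

### 3.2 Factors Below Two

It remains to refute an arbitrary set of columns with few rows. Such a set may mix pieces of many different assignments, and may contain many columns at one position.

**Lemma 5.** *Let $r\ge2$ be an integer, and let $k=2r^3h$ and $b=2k/r$. If $\varphi$ is unsatisfiable, then every set $X$ of $k$ columns is refuted by a set of at most $6r\lceil\log_{3/2}r\rceil$ rows.*

*Proof.* Call a position *crowded* if $X$ has more than $r$ columns there. Fewer than $k/r$ positions are crowded. Let $X'$ consist of the columns of $X$ at the other positions. Call a $J$-solution *large* if it matches more than $k/r$ columns of $X'$. If no $J$-solution is large, then $J$ refutes $X$, so it suffices to find such a $J$.

By (3), two assignments that differ on a common row can both match a column only at fewer than $h$ positions. Hence
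$$\text{they match at most } rh=\frac{k}{2r^2}\text{ columns of } X' \text{ in common.}\tag{4}$$

*Claim 1. For every $J$, there are fewer than $2r$ large $J$-solutions.*

Otherwise take $2r$ of them. By inclusion-exclusion and (4), the number of columns of $X'$ matched by at least one of them exceeds
$$2r\cdot\frac kr-\binom{2r}{2}\frac{k}{2r^2}>k.$$
This is impossible, since $|X'|\le k$.

*Claim 2. For every $Y\subseteq X'$ with $|Y|>k/r$, there is a set $J_Y$ of at most three rows such that every $J_Y$-solution matches at most $\frac23|Y|$ columns of $Y$.*

If some row $j$ has no assignment that matches more than $\frac23|Y|$ columns of $Y$, take $J_Y=\{j\}$. Otherwise choose such an assignment $\sigma_j$ for each row $j$ separately. Together these assign all variables, so they falsify some clause. Let $J_Y$ be the rows of that clause. A $J_Y$-solution $\sigma'$ satisfies the clause, so $\sigma'_j\ne\sigma_j$ for some $j\in J_Y$. Fewer than $|Y|/3$ columns of $Y$ are not matched by $\sigma_j$. By (4), at most $k/(2r^2)<|Y|/3$ columns of $Y$ are matched by both $\sigma_j$ and $\sigma'$. This proves the claim.

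Now define sets $J_0\subseteq J_1\subseteq\cdots$, starting with $J_0=\emptyset$. To obtain $J_{\ell+1}$ from $J_\ell$, take for each large $J_\ell$-solution the set $Y$ of columns of $X'$ that it matches, and add the rows $J_Y$. By Claim 1, each step adds fewer than $6r$ rows.

We show by induction that a large $J_\ell$-solution matches at most $(2/3)^\ell k$ columns of $X'$. This is clear for $\ell=0$. A large $J_{\ell+1}$-solution $\sigma'$ restricts to a large $J_\ell$-solution, whose set of matched columns in $X'$ we call $Y$. Every column of $X'$ matched by $\sigma'$ lies in $Y$. Since $\sigma'$ also restricts to a $J_Y$-solution, it matches at most $\frac23|Y|\le(2/3)^{\ell+1}k$ of them.

For $\ell=\lceil\log_{3/2}r\rceil$ this bound is at most $k/r$. So no $J_\ell$-solution is large. ∎

**Theorem 4.** *Assume SH, and fix $\epsilon,\eta\in(0,1)$. Then unweighted chordal graphs have no $(2-\epsilon,1)$-approximation running in time $n^{O((\log n)^{1-\eta})}$.*

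*Proof.* Let $\varphi$ have $N$ variables and no repeated clauses. Fix an integer $r>2/\epsilon$, and put
$$d=h=\lceil\sqrt N\rceil,\qquad k=2r^3h,\qquad b=2k/r,\qquad \tau=6r\lceil\log_{3/2}r\rceil.$$

The code is given by the Gilbert–Varshamov argument. Let $|\Sigma|=2^{2r^3+1}$, so that $|\Sigma|^h=2^{k+h}$. A word of $\Sigma^k$ agrees in at least $h$ positions with at most $2^k|\Sigma|^{k-h}=2^{-h}|\Sigma|^k$ words. Greedy selection therefore finds $2^h$ words satisfying (3), in time $2^{O(h)}$.

Since $r$, $\tau$ and $|\Sigma|$ are constants, $\lambda=O(\sqrt N)$, and the graph has $n=2^{O(\sqrt N)}$ vertices. We have $(2-\epsilon)k<2k-b$. By Lemmas 4 and 5, a $(2-\epsilon,1)$-approximation has at least $|P|+k$ vertices if and only if $\varphi$ is satisfiable. An algorithm with the stated running time would thus decide 3SAT in time $2^{O(N^{1-\eta/2})}$, contrary to SH. ∎

### 3.3 Saving Few Colors

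To treat savings much smaller than $k$, we start from formulas that already have a gap. The following consequence of Dinur's PCP theorem [7] is Corollary 5.1 of [16], where it is credited to Manurangsi.

**Fact 1.** *Assume SH. There is a constant $\rho\in(0,1)$ such that, for every $\gamma>0$, no $O(2^{m^{1-\gamma}})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\rho m$ clauses.*

**Lemma 6.** *Let $b=h-1$. If every assignment falsifies at least a $\rho$-fraction of the clauses of $\varphi$, then every set $X$ of $k$ columns is refuted by a set of at most $3\lceil(h\ln k+1)/\rho\rceil$ rows.*

*Proof.* Consider the sets $Z\subseteq X$ of $h$ columns at distinct positions. There are at most $k^h$ of them. By (3), each row has at most one assignment that matches all of $Z$. Let $\sigma^Z$ give each row this assignment if it exists, and an arbitrary one otherwise.

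Sample $\ell=\lceil(h\ln k+1)/\rho\rceil$ clauses independently and uniformly. The probability that some $\sigma^Z$ satisfies all of them is at most $k^h(1-\rho)^\ell<1$. Fix a sample for which this does not happen, and let $J$ be the rows of its clauses.

A $J$-solution that matches columns of $X$ at $h$ distinct positions matches all of some $Z$. It then agrees with $\sigma^Z$ on $J$, and so falsifies a sampled clause. This is a contradiction, so $J$ refutes $X$. ∎

**Theorem 5.** *Assume SH, fix $\delta,\eta\in(0,1)$, and let $c=\lceil k^\delta\rceil$. No algorithm finds a $(2k-c)$-subgraph of weight at least $W$ in unweighted chordal graphs in time $n^{O(c^{1-\eta})}$. In particular, $2k-k^\delta$ colors do not suffice in polynomial time.*

*Proof.* Take a formula as in Fact 1, with $m\ge2$ clauses and at most $3m$ variables. Put
$$k=\lceil m^{1/3}\rceil,\qquad h=c=\lceil k^\delta\rceil,\qquad d=\lceil3m/h\rceil,\qquad b=h-1,$$
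and let $\tau=O(h\log m)$ be the bound of Lemma 6. We use a Reed–Solomon code. Let $\Sigma$ be a prime field of size between $k$ and $2k$. Read $h$ bits as the coefficients of a polynomial of degree less than $h$, and evaluate it at $k$ distinct points. This satisfies (3).

Since $h\le k$, we have $h^2\le kh\le k^3/h=O(m/h)$. It follows that $\lambda=O((m/c)\log^2m)$. As $2k-c<2k-b$, Lemmas 4 and 6 show that the size of the algorithm's output distinguishes the two cases of Fact 1. Using $c\ge m^{\delta/3}$, the total time is
$$2^{O(\lambda c^{1-\eta})}=2^{O(m^{1-\delta\eta/3}\log^2m)},$$
contrary to Fact 1. ∎

## 4 Bicriteria Approximation

The factor 2 is the price of reaching $W$ exactly. It vanishes once the uncolored weight may exceed its optimum by any fixed fraction. To show this, we follow the weight reduction of [9, Theorem 1] by an exact computation.

**Lemma 7.** *For every fixed $\epsilon>0$, chordal graphs have a polynomial time $(1+\epsilon,1+\epsilon)$-approximation.*

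*Proof.* We may take $\epsilon\le1$ rational. If (2) holds, use Lemma 2 as in the proof of Theorem 3. So assume $k=O(\epsilon^{-2}\log n)$, and let $L=\lceil1/\epsilon\rceil+1$.

Start with $w'=w$. While some clique has $Lk+1$ vertices of positive $w'$-weight, subtract the least of these weights from each of those vertices. This stops after at most $n$ steps, and the support of $w'$ then has clique number at most $Lk$. Find a $k$-subgraph $S$ of maximum $w'$-weight in this support. This takes polynomial time by Lemma 1, with $M\le2^{Lk}$.

By the choice of $S$, we have $w'(V\setminus S)\le w'(V\setminus S^*)$. Let $w''=w-w'$. In each step, at most $k$ of the $Lk+1$ reduced vertices belong to $S^*$. Hence
$$w''(V\setminus S)\le w''(V)\le\frac{L}{L-1}\,w''(V\setminus S^*).$$
Adding the two bounds gives $w(V\setminus S)\le(1+\epsilon)\,w(V\setminus S^*)$. ∎

**Theorem 6.** *Assume SH, and let $t,s\ge1$ be constants. Then $k$-MCS in chordal graphs has a polynomial time $(t,s)$-approximation if and only if $t\ge2$ or $\min(t,s)>1$.*

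*Proof.* The algorithms are those of Theorem 2 and Lemma 7, and need no hypothesis. Theorem 4 excludes $s=1$ with $t<2$.

It remains to exclude $t=1$. Approximating Hitting Set within any constant factor is NP-hard [8], and SH implies $\mathrm P\ne\mathrm{NP}$. Given a family $\mathcal A$ of nonempty subsets of $U$, let $k=|U|$, and make $U$ a clique of unit weight vertices. Join each $A\in\mathcal A$ to one petal of $k+1-|A|$ vertices, each of weight greater than $s|U|$. Deleting a set $H\subseteq U$ leaves a $k$-subgraph exactly when $H$ meets every $A$. In particular $w(V)-W\le|U|$, so a $(1,s)$-approximation deletes no petal vertex. The vertices it deletes then form a hitting set of at most $s$ times the minimum size. ∎
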